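# Penalty ADMM with the Best Constant Parameters Has Last-Iterate Rate Θ(√(log k)/k) for Decentralized Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider agents on a connected network that minimize a sum of private convex composite functions with the penalty alternating direction method of multipliers (PAD) of Zhang, Liu, So, and Ling. The known $O(1/k)$ guarantee for PAD concerns averaged iterates. We determine how far it extends to the last iterate. The two step sizes and the penalty parameter $\epsilon$ stay constant during the run, but may be tuned to the horizon $k$ and to the problem class. The class consists of the convex problems in dimension at least two that have a primal-dual solution of bounded norm. The error is the larger of the objective error and the weighted consensus violation. On every network and for all large $k$, the best achievable worst-case error is $\Theta(\sqrt{\log k}/k)$. With $\epsilon=0$, a case that contains PG-EXTRA, it is $\Theta(1/\sqrt k)$. Penalization thus improves the rate almost quadratically, yet no choice of the three parameters recovers $O(1/k)$. For the penalized problem itself, with fixed step sizes in the standard range, we find a sharp threshold. If $\alpha$ is the dual step size and $\alpha\epsilon=\gamma\log k/k$, then the last iterate obeys a uniform $O(1/k)$ bound for $\gamma>1$ and does not for $\gamma<1$.**

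***Index Terms*—Decentralized optimization, penalty ADMM, last-iterate convergence, lower bounds**

## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big),\tag{1}$$

in which agent $i$ of a connected network knows only the smooth convex function $f_i$ and the proximable convex function $g_i$. Zhang, Liu, So, and Ling [1] relax the consensus constraint to a quadratic penalty with parameter $\epsilon$. They then apply a linearized ADMM with primal step size $c$ and dual step size $\alpha$. The resulting method, PAD, reduces to PG-EXTRA [2] when $\epsilon=0$ and $c\alpha=1/2$.

For convex problems, Theorem 2 of [1] gives an $O(1/k)$ bound for the running averages, whatever the value of $\epsilon$. The experiments in [1], on the other hand, report the last iterate. Can the averaging be dropped? And can a positive $\epsilon$, which introduces a bias, ever make the worst case better than $\epsilon=0$ does?

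With constant parameters, the last iterate of ADMM converges at the rate $O(1/\sqrt k)$ [3], [4]. This order cannot be improved [4], [5]. Nonergodic rates for PG-EXTRA and for an accelerated variant are derived in [6]. The closest result to our upper bound is due to Davis and Yin [7]. They obtain a last-iterate $o(1/k)$ rate for Douglas–Rachford splitting when one term is smooth and the step size is tied to its smoothness. In terms of PAD, this corresponds to $\alpha\epsilon$ being bounded below by a constant, which excludes small $\epsilon$ at fixed step sizes.

Other methods reach $O(1/k)$ at the last iterate through momentum, anchoring, or parameters that change during the run [5], [8], [9]. The quadratic penalty is also a regularization of the dual variable alone, as in Nesterov's smoothing [10]. Abe et al. [11] use such a one-sided perturbation to obtain linear last-iterate convergence in bilinear games over polytopes, with constants that depend on the game.

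In this paper, we find the worst-case last-iterate rate of unmodified PAD over convex problems.

- For the original problem, the best constant parameters give $\Theta(\sqrt{\log k}/k)$. The lower bound covers all $\alpha,c>0$ and $\epsilon\ge0$, and it holds on every network. Restricting to $\epsilon=0$ leaves only $\Theta(1/\sqrt k)$.
- For the penalized problem with fixed admissible step sizes, averaging can be dropped from [1, Theorem 2] above the threshold $\alpha\epsilon=\log k/k$, and not below it.

To our knowledge, this is the first proof that the penalty improves the worst-case order of PAD over PG-EXTRA. It also shows that PAD with constant parameters stays a factor of order $\sqrt{\log k}$ behind the accelerated methods above. The tuned parameters and the hard instances depend on the horizon $k$, which is assumed large. Table I gives a comparison.

**TABLE I.** Rates without strong convexity, each in the error measure of its source

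| Method | Output | Parameters | Rate |
|---|---|---|---|
| PAD, penalized problem [1] | average | any $\epsilon>0$ | $O(1/k)$ |
| ADMM [3]–[5] | last | constant | $O(1/\sqrt k)$, tight |
| Douglas–Rachford, one smooth term [7] | last | analogue of $\alpha\epsilon\gtrsim1$ | $o(1/k)$ |
| Accelerated methods [5], [8], [9] | last | varying | $O(1/k)$ |
| PAD, penalized problem (Theorem 2) | last | $\alpha\epsilon=\gamma\log k/k$, $0<\gamma\le1$ | $k^{-(1+\gamma)/2+o(1)}$ |
| PAD, penalized problem (Theorem 2) | last | $\alpha\epsilon\ge\gamma\log k/k$, $\gamma>1$ | $\Theta(1/k)$ |
| PAD, original problem (Theorem 3) | last | best $\alpha,c$, with $\epsilon=0$ | $\Theta(1/\sqrt k)$ |
| PAD, original problem (Theorem 3) | last | best $\alpha,c,\epsilon$ | $\Theta(\sqrt{\log k}/k)$ |

### A. Paper Organization

Section II recalls PAD and defines the worst-case errors. Section III bounds them from above. Section IV constructs the hard instances and derives the exact rates. Section V concludes, and the proofs are in the Appendix.

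### B. Notations

The rows of $\mathbf x\in\mathbb R^{n\times p}$ are the local variables, and $\mathbf x$ is *consensual* if they coincide. We write $f(\mathbf x)=\sum_if_i(x_i)$, $g(\mathbf x)=\sum_ig_i(x_i)$, and $F=f+g$. Norms and inner products of matrices are Frobenius, and $\|\mathbf x\|_H^2=\langle\mathbf x,H\mathbf x\rangle$. Logarithms are natural. For the mixing matrix $W$ and the parameters of PAD, set

$$K=(I-W)^{1/2},\qquad\lambda=\lambda_{\max}(I-W),\qquad H=\tfrac1cI-\alpha K^2,$$

$$s=\alpha\epsilon,\qquad\tau=\frac{s}{1+s},\qquad\omega=c\alpha\lambda.$$

## II. Penalty ADMM and Its Worst-Case Errors

Fix $n\ge2$ and $p\ge2$. The following assumptions hold throughout.

**Assumption 1.** *Each $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$. Each $g_i$ is closed, proper, and convex.*

**Assumption 2.** *The matrix $W$ is symmetric, doubly stochastic, and supported on the network, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.*

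### A. Original and Penalized Formulations

Problem (1) is equivalent to

$$\min_{\mathbf x}\ F(\mathbf x)\quad\text{s.t. }K\mathbf x=0.\tag{2}$$

A *primal-dual solution* of (2) is a pair $(\hat{\mathbf x},\hat\Pi)$ with $K\hat{\mathbf x}=0$ and $-\nabla f(\hat{\mathbf x})-K\hat\Pi\in\partial g(\hat{\mathbf x})$. We write $F^*=F(\hat{\mathbf x})$. For $\epsilon>0$, the penalized problem is

$$\min_{\mathbf x,\mathbf z}\ \Phi(\mathbf x,\mathbf z)\triangleq F(\mathbf x)+\frac1{2\epsilon}\|\mathbf z\|^2\quad\text{s.t. }K\mathbf x=\mathbf z.\tag{3}$$

Any solution $(\mathbf x^*,\mathbf z^*)$ has the multiplier $\Pi^*=\mathbf z^*/\epsilon$, and $-\nabla f(\mathbf x^*)-K\Pi^*\in\partial g(\mathbf x^*)$. We denote the optimal value by $\Phi^*$.

### B. Algorithm and Error Measures

PAD starts from $\mathbf x^0=\mathbf z^0=\Pi^0=0$. Its iterates satisfy $\mathbf z^j=\epsilon\Pi^j$ [1, (10)], so the updates [1, (6)–(8)] become

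$$\begin{aligned}\mathbf x^{j+1}&=\operatorname{prox}_{cg}\Big(\mathbf x^j-c\nabla f(\mathbf x^j)-cK\big[(1-s)\Pi^j+\alpha K\mathbf x^j\big]\Big),\\ \Pi^{j+1}&=\frac{\Pi^j+\alpha K\mathbf x^{j+1}}{1+s}.\end{aligned}\tag{4}$$

These formulas also make sense for $\epsilon=0$. We call the step sizes *admissible* if

$$c(L+\alpha\lambda)\le1,\quad\text{that is,}\quad H\succeq LI.\tag{5}$$

This is the range of [1, Theorems 1 and 2] together with its boundary.

Given $R_x,R_\Pi>0$, let $\mathcal P$ be the class of problems that satisfy Assumption 1 and have a primal-dual solution with $\|\hat{\mathbf x}\|\le R_x$ and $\|\hat\Pi\|\le R_\Pi$. The worst-case error for the original problem is

$$E_k(\alpha,c,\epsilon)\triangleq\sup_{\mathcal P}\ \max\big\{|F(\mathbf x^k)-F^*|,\ R_\Pi\|K\mathbf x^k\|\big\}.\tag{6}$$

Its natural scale is $S\triangleq\sqrt\lambda\,R_xR_\Pi$.

For the penalized problem, take admissible step sizes and $\epsilon>0$, and define

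$$\Lambda_k(\alpha,c,\epsilon)\triangleq\sup\ \frac{\max\big\{|\Phi(\mathbf x^k,\mathbf z^k)-\Phi^*|,\ \|\Pi^*\|\,\|K\mathbf x^k-\mathbf z^k\|\big\}}{C_1}.\tag{7}$$

Here $C_1=\frac12\|\mathbf x^*\|_H^2+\frac1\alpha\big(4+\frac{s^2}2\big)\|\Pi^*\|^2$. The supremum runs over all problems satisfying Assumption 1 and all solutions of (3) with $C_1>0$. Theorem 2 of [1] states that, under strict inequality in (5), this ratio is at most $1/k$ when the last iterate is replaced by the running average.

### C. Connection with Primal-Dual Splitting

Put $\Pi^{-1}=0$, $a_j=\mathbf x^{j+1}-\mathbf x^j$, and $b_j=\Pi^{j+1}-\Pi^j$. For all $j\ge0$, (4) gives

$$(1+s)\Pi^j=\Pi^{j-1}+\alpha K\mathbf x^j,\qquad(1+s)b_j=b_{j-1}+\alpha Ka_j=\alpha(K\mathbf x^{j+1}-\epsilon\Pi^j).\tag{8}$$

The bracket in (4) therefore equals $2\Pi^j-\Pi^{j-1}$. Hence PAD is the Condat–Vũ method [12], [13] applied to

$$\mathcal L(\mathbf x,\Pi)\triangleq F(\mathbf x)+\langle\Pi,K\mathbf x\rangle-\frac\epsilon2\|\Pi\|^2.$$

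We use the usual metric for that method. Let $M(\mathbf x,\Pi)=(\mathbf x/c+K\Pi,\ K\mathbf x+\Pi/\alpha)$, so that

$$\|(\mathbf x,\Pi)\|_M^2=\|\mathbf x\|_H^2+\frac1\alpha\|\Pi+\alpha K\mathbf x\|^2.$$

Let $\mathbf u^j=(\mathbf x^j,\Pi^{j-1})$ and $d^j=\mathbf u^{j+1}-\mathbf u^j=(a_j,b_{j-1})$. By (4) and (8), there is $\xi^{j+1}\in\partial g(\mathbf x^{j+1})$ such that

$$-Md^j=\big(\xi^{j+1}+\nabla f(\mathbf x^j)+K\Pi^j,\ \ \epsilon\Pi^j-K\mathbf x^{j+1}\big).\tag{9}$$

The squared step length is

$$e_j\triangleq\|d^j\|_M^2=\|a_j\|_H^2+\frac{(1+s)^2}{\alpha}\|b_j\|^2.\tag{10}$$

## III. Last-Iterate Analysis of PAD

In this section, the step sizes are admissible and a horizon $k\ge1$ is fixed. We treat both problems at once through a reference pair $\bar{\mathbf u}=(\bar{\mathbf x},\bar\Pi)$ of one of two kinds:

- **(O)** a primal-dual solution of (2), with $\Delta\triangleq\epsilon\|\bar\Pi\|^2/2$;
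- **(P)** a pair $(\mathbf x^*,\Pi^*)$ for (3), with $\Delta\triangleq0$.

Define $D^2\triangleq\|\bar{\mathbf u}\|_M^2+k\Delta$ and $\delta_j\triangleq\langle\nabla f(\mathbf x^{j+1})-\nabla f(\mathbf x^j),a_j\rangle\ge0$.

### A. Basic Estimates

The first lemma adapts standard arguments [3], [12], while keeping track of the terms that involve $\epsilon$.

**Lemma 1.** *The following statements hold.*

1. *For $j\ge0$, we have $e_j-e_{j+1}\ge\delta_j+2\epsilon\|b_j\|^2$.*
2. *We have $\sum_{j<k}e_j\le2D^2$ and $\|\bar\Pi\|\le\sqrt\alpha D$. For $0\le j\le k$, we have $\|\mathbf u^j-\bar{\mathbf u}\|_M\le D$ and $\|\Pi^j-\bar\Pi\|\le\sqrt\alpha D$.*
3. *For $0\le j<k$,*
$$\mathcal L(\bar{\mathbf u})-D\sqrt{e_j}\le\mathcal L(\mathbf u^{j+1})\le\mathcal L(\bar{\mathbf x},\Pi^j)+3D\sqrt{e_j}.$$

*Proof.* See Appendix A. □

### B. Transfer of the Damping to the Primal Variable

In part 1 of Lemma 1, the penalty dissipates only the dual step $b_j$. However, primal steps tend to lower $\mathcal L$ and dual steps raise it, while part 3 keeps $\mathcal L$ nearly constant. The two kinds of motion must therefore balance. The idea resembles the perturbed-energy method for damped wave equations [14]. The next lemma makes it precise.

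**Lemma 2.** *If $\epsilon>0$, then for $1\le j\le k$,*

$$T_j\triangleq\sum_{t=j}^{k-1}e_t\ \le\ \frac{e_{j-1}}\tau+4D\sqrt{e_{j-1}}+\frac{D^2}k.\tag{11}$$

*Proof.* See Appendix B. □

The coefficient of $e_{j-1}/\tau$ is exactly one. This is what yields the sharp threshold in Section IV-C.

### C. Convergence Rate under General Convexity

**Theorem 1.** *Under Assumptions 1 and 2, let the step sizes be admissible. For $k\ge1$ and $\eta\in(0,1)$, set*

$$\rho_k\triangleq\frac{(1+\tau)^{-(1-\eta)k/2}}{\sqrt k}+\frac1k,\qquad\bar D^2\triangleq\frac{R_x^2}c+\frac{R_\Pi^2}\alpha+k\epsilon R_\Pi^2.$$

*Then $E_k\le600\,\eta^{-2}\bar D^2\rho_k$ for every $\epsilon\ge0$, and $\Lambda_k\le1200\,\eta^{-2}\rho_k$ for every $\epsilon>0$.*

*Proof.* See Appendix C. □

At $\epsilon=0$, this is the familiar $O(1/\sqrt k)$ rate. A penalty with $\alpha\epsilon$ of order $\log k/k$ already reduces the first term of $\rho_k$ to $1/k$. The bound on $E_k$ does not require (3) to have a solution.

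## IV. Lower Bounds and Exact Rates

The lower bounds on $E_k$ in this section need no step size condition other than those displayed. Their proofs use only the objective error in (6), so they hold for that error alone.

### A. Scalar Instances

The first group of instances shows that no step size can be too small, that the penalty cannot be too large, and that the product of the step sizes is limited.

**Proposition 1.** *Under Assumption 2, the following hold for all $\alpha,c>0$, $\epsilon\ge0$, and $k\ge1$.*

1. *We have $E_k\ge R_x^2/(4ck)$ and $E_k\ge LR_x^2/(8k)$. Also, $\Lambda_k\ge1/(2k)$ whenever it is defined.*
2. *If $E_k<S/3$, then $E_k\ge\frac14R_\Pi^2\max\{\epsilon,1/(\alpha k)\}$.*
3. *If $\omega\ge4(1+s)$, then $E_k\ge S/\sqrt{8k}$.*

*Proof.* See Appendix D. □

Parts 1 and 2 give $E_k\ge\min\{S/3,\ \bar D^2/(12k)\}$. Thus all three terms of $\bar D^2$ in Theorem 1 are necessary.

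### B. An Oscillating Instance in the Plane

Two lines at a small angle are the classical slow example for Douglas–Rachford splitting and ADMM [4], [15]. An angle of $1/\sqrt k$ is used in [5]. We place such an example on an arbitrary network and measure how much of its oscillation survives the penalty.

**Proposition 2.** *Under Assumption 2, there is $k_0$, depending only on $W$, with the following property. If $k\ge k_0$ and*

$$\max\{512/k,\ 128s^2k\}\le\omega\le8,\tag{12}$$

*then*

$$E_k\ge\frac{S\,e^{-sk/2}}{50\sqrt k}.$$

*If, in addition, the step sizes are admissible and $\epsilon>0$, then $\Lambda_k\ge\sqrt\omega\,e^{-sk/2}/(350\sqrt k)$.*

*Proof.* See Appendix E. □

The instances use indicator functions, but real-valued $g_i$ work equally well. At points within distance $cN$ of a closed convex set $C$, the proximal mapping of $cN\operatorname{dist}(\cdot,C)$ is the projection onto $C$. Replacing each indicator by $N\operatorname{dist}(\cdot,C)$ with $N$ large therefore preserves the first $k$ iterates and the solutions exhibited in the proofs. The value of $N$ may depend on $k$ and on the parameters.

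### C. Threshold for the Penalized Problem

**Theorem 2.** *Under Assumptions 1 and 2, fix admissible step sizes $\alpha$ and $c$.*

1. *For each $\gamma>1$, there are constants $C_\gamma$ and $k_\gamma$, depending only on $\gamma$, such that*
$$\frac1{2k}\le\Lambda_k\le\frac{C_\gamma}k\qquad\text{whenever }k\ge k_\gamma\text{ and }\alpha\epsilon\ge\frac{\gamma\log k}k.$$
2. *If $0<\gamma\le1$ and $\alpha\epsilon=\gamma\log k/k$, then $\Lambda_k=k^{-(1+\gamma)/2+o(1)}$ as $k\to\infty$.*

*Proof.* See Appendix F. □

The uniformity in $\epsilon$ of [1, Theorem 2] thus depends on averaging. For the last iterate, taking $\epsilon$ below the threshold slows down the worst case by a power of $k$.

### D. Best Constant Parameters for the Original Problem

**Theorem 3.** *Under Assumptions 1 and 2, there are an absolute constant $C$ and an integer $k_1$, depending only on $W$, such that the following hold for all $L,R_x,R_\Pi>0$ and $k\ge k_1$:*

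$$\frac{LR_x^2+S\sqrt{\log k}}{24k}\ \le\ \inf_{\alpha,c>0,\ \epsilon\ge0}E_k(\alpha,c,\epsilon)\ \le\ C\,\frac{LR_x^2+S\sqrt{\log k}}{k},\tag{13}$$

$$\frac{S}{100\sqrt k}\ \le\ \inf_{\alpha,c>0}E_k(\alpha,c,0)\ \le\ C\,\frac{LR_x^2+S}{\sqrt k}.\tag{14}$$

*The upper bound in (13) holds with*

$$\alpha=\frac{R_\Pi\sqrt{\log k}}{\sqrt\lambda\,R_x},\qquad c=\frac1{L+\alpha\lambda},\qquad\epsilon=\frac{6\log k}{\alpha k}.\tag{15}$$

*If admissible $\alpha$ and $c$ are fixed independently of $k$, then $\inf_{\epsilon\ge0}E_k=\Theta(\log k/k)$.*

*Proof.* See Appendix G. □

The square root arises from a balance. Removing the oscillation requires $\alpha\epsilon\gtrsim\log k/k$, so the bias is of order $R_\Pi^2\log k/(\alpha k)$. A larger $\alpha$ reduces this bias but forces a smaller $c$, which costs $\alpha\lambda R_x^2/k$. The two terms meet at (15).

## V. Conclusion

We determined the worst-case last-iterate rate of PAD on convex problems with a bounded primal-dual solution. A tuned constant penalty improves the rate from $\Theta(1/\sqrt k)$ to $\Theta(\sqrt{\log k}/k)$, and no constant parameters do better. For the penalized problem with fixed admissible step sizes, the averaged $O(1/k)$ bound passes to the last iterate at the threshold $\alpha\epsilon=\log k/k$. We did not optimize the numerical constants. At the threshold itself, $\Lambda_k$ is determined only up to a factor $k^{o(1)}$.

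## Appendix

We repeatedly use the cocoercivity inequality

$$\langle\nabla f(\mathbf x)-\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle\ge\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2/L.$$

We also use $\|(\mathbf x,\Pi)\|_M^2\ge L\|\mathbf x\|^2$, which follows from (5).

### A. Proof of Lemma 1

*Part 1.* Let $r_j=\nabla f(\mathbf x^{j+1})-\nabla f(\mathbf x^j)$. Subtract (9) at index $j$ from (9) at index $j+1$, and take the inner product with $d^{j+1}=(a_{j+1},b_j)$. The terms containing $K$ cancel and $\partial g$ is monotone, so

$$\tfrac12\big(e_j-e_{j+1}-\|d^{j+1}-d^j\|_M^2\big)\ge\langle r_j,a_{j+1}\rangle+\epsilon\|b_j\|^2.$$

Hence

$$e_j-e_{j+1}\ge L\|a_{j+1}-a_j\|^2+2\langle r_j,a_{j+1}-a_j\rangle+2\delta_j+2\epsilon\|b_j\|^2.$$

The first two terms on the right sum to at least $-\|r_j\|^2/L\ge-\delta_j$. This proves part 1.

*Part 2.* Let $\bar\xi=-\nabla f(\bar{\mathbf x})-K\bar\Pi\in\partial g(\bar{\mathbf x})$ and $r=\nabla f(\mathbf x^j)-\nabla f(\bar{\mathbf x})$. The inner product of (9) with $\mathbf u^{j+1}-\bar{\mathbf u}$ gives

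$$\langle d^j,\bar{\mathbf u}-\mathbf u^{j+1}\rangle_M=\langle\xi^{j+1}-\bar\xi,\mathbf x^{j+1}-\bar{\mathbf x}\rangle+\langle r,\mathbf x^{j+1}-\bar{\mathbf x}\rangle+\langle\epsilon\Pi^j-K\bar{\mathbf x},\Pi^j-\bar\Pi\rangle.$$

The first term on the right is nonnegative. The second is at least $\|r\|^2/L+\langle r,a_j\rangle\ge-L\|a_j\|^2/4\ge-e_j/4$. The third is nonnegative in case (P), and it is at least $-\epsilon\|\bar\Pi\|^2/4=-\Delta/2$ in case (O).

The left side equals $\frac12(\|\mathbf u^j-\bar{\mathbf u}\|_M^2-\|\mathbf u^{j+1}-\bar{\mathbf u}\|_M^2-e_j)$. Therefore

$$\|\mathbf u^{j+1}-\bar{\mathbf u}\|_M^2\le\|\mathbf u^j-\bar{\mathbf u}\|_M^2-e_j/2+\Delta.$$

Since $\mathbf u^0=0$, summation gives the bounds on $\sum_{j<k}e_j$ and $\|\mathbf u^j-\bar{\mathbf u}\|_M$.

Next, $\bar\Pi+\alpha K\bar{\mathbf x}$ equals $(1+s)\bar\Pi$ in case (P) and $\bar\Pi$ in case (O). In both cases $\|\bar\Pi\|\le\sqrt\alpha D$. By (8) and the formula for the $M$-norm,

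$$\|(1+s)\Pi^j-\bar\Pi-\alpha K\bar{\mathbf x}\|\le\sqrt\alpha D.$$

In both cases, it follows that $(1+s)\|\Pi^j-\bar\Pi\|\le\sqrt\alpha D+s\|\bar\Pi\|\le(1+s)\sqrt\alpha D$.

*Part 3.* By (8) and (10),

$$\|K\mathbf x^{j+1}-\epsilon\Pi^j\|\le\sqrt{e_j/\alpha}.\tag{16}$$

Thus $\beta_j\triangleq\langle K\mathbf x^{j+1}-\epsilon\Pi^j,\Pi^j-\bar\Pi\rangle$ satisfies $|\beta_j|\le D\sqrt{e_j}$. Since $\mathcal L$ is concave in $\Pi$ and $\bar{\mathbf x}$ minimizes $\mathcal L(\cdot,\bar\Pi)$,

$$\mathcal L(\mathbf u^{j+1})\ge\mathcal L(\mathbf x^{j+1},\bar\Pi)+\beta_j\ge\mathcal L(\bar{\mathbf u})-D\sqrt{e_j}.$$

For the other direction, convexity, the descent lemma for $f$, and (9) give

$$\begin{aligned}\mathcal L(\mathbf u^{j+1})-\mathcal L(\bar{\mathbf x},\Pi^j)&\le\langle\xi^{j+1}+\nabla f(\mathbf x^j)+K\Pi^j,\mathbf x^{j+1}-\bar{\mathbf x}\rangle+\tfrac L2\|a_j\|^2\\&=\langle d^j,\bar{\mathbf u}-\mathbf u^{j+1}\rangle_M+\beta_j+\tfrac L2\|a_j\|^2\\&\le2D\sqrt{e_j}+e_j/2.\end{aligned}$$

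Finally, $e_j\le2D^2$ implies $e_j/2\le D\sqrt{e_j}$. □

### B. Proof of Lemma 2

Let $t\ge1$, so that $F(\mathbf x^t)$ is finite. The matrix $\xi^{t+1}+\nabla f(\mathbf x^{t+1})$ is a subgradient of $F$ at $\mathbf x^{t+1}$. Using (9), and then (8) and (10), we obtain

$$\begin{aligned}\mathcal L(\mathbf x^{t+1},\Pi^t)-\mathcal L(\mathbf x^t,\Pi^t)&\le\delta_t-\langle a_t/c+Kb_{t-1},a_t\rangle\\&=\delta_t-\|a_t\|_H^2-\langle b_{t-1}+\alpha Ka_t,Ka_t\rangle\\&=\delta_t-e_t+\frac{1+s}\alpha\langle b_t,b_{t-1}\rangle.\end{aligned}\tag{17}$$

For the dual step, (8) gives the identity

$$\mathcal L(\mathbf x^t,\Pi^t)-\mathcal L(\mathbf x^t,\Pi^{t-1})=\langle b_{t-1},K\mathbf x^t-\epsilon\Pi^{t-1}\rangle-\frac\epsilon2\|b_{t-1}\|^2=\frac{1+s/2}\alpha\|b_{t-1}\|^2.\tag{18}$$

Add (17) and (18), use $2\langle b_t,b_{t-1}\rangle\le\|b_t\|^2+\|b_{t-1}\|^2$, and sum over $j\le t\le k-1$. This yields

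$$T_j\le\mathcal L(\mathbf u^j)-\mathcal L(\mathbf u^k)+\sum_{t=j-1}^{k-1}\Big(\delta_t+\frac{2+3s/2}\alpha\|b_t\|^2\Big).$$

We have $1\le1/\tau$ and $(2+3s/2)/\alpha\le2\epsilon/\tau$. By Lemma 1(1), the last sum is therefore at most $e_{j-1}/\tau$.

In both cases (O) and (P), $\mathcal L(\bar{\mathbf x},\Pi)\le\mathcal L(\bar{\mathbf u})+\Delta$ for every $\Pi$. Lemma 1(3) and the monotonicity of $e_t$ then give

$$\mathcal L(\mathbf u^j)-\mathcal L(\mathbf u^k)\le\Delta+3D\sqrt{e_{j-1}}+D\sqrt{e_{k-1}}\le D^2/k+4D\sqrt{e_{j-1}}.$$

This proves (11). □

### C. Proof of Theorem 1

Write $e=e_{k-1}$. We first show that

$$\sqrt e\le74\,\eta^{-2}D\rho_k.\tag{19}$$

If $\epsilon=0$ or $D=0$, this follows from $ke\le\sum_{j<k}e_j\le2D^2$. Otherwise, put $\zeta=\eta/3$, $J=\lfloor(1-\zeta)k\rfloor$, and $T_0=\sum_{j<k}e_j$. By monotonicity, $e\le T_J/(\zeta k)$. We claim that

$$T_J\le D^2\max\Big\{\frac{66}{\zeta^3k},\ 4(1+\tau)^{-(1-\eta)k}\Big\}.\tag{20}$$

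Suppose that $T_J>66D^2/(\zeta^3k)$. Then $D^2/k\le\zeta T_j/2$ for all $j\le J$. By (11), each index $1\le j\le J$ satisfies at least one of

$$\text{(I)}\ \ e_{j-1}\ge(1-\zeta)\tau T_j,\qquad\qquad\text{(II)}\ \ e_{j-1}\ge\frac{\zeta^2T_j^2}{64D^2}.$$

Recall that $T_{j-1}=T_j+e_{j-1}$ and $T_j\le2D^2$. An index of type (II) therefore gives

$$\frac1{T_j}-\frac1{T_{j-1}}\ge\frac{\zeta^2}{66D^2}.$$

By our supposition, there are fewer than $\zeta k$ such indices. Hence more than $(1-2\zeta)k-1$ indices are of type (I), and each of them gives $T_{j-1}\ge(1+(1-\zeta)\tau)T_j$.

Since $(1+\tau)^{1-\zeta}\le1+(1-\zeta)\tau\le2$ and $(1-\zeta)(1-2\zeta)\ge1-\eta$, we obtain $T_J\le4D^2(1+\tau)^{-(1-\eta)k}$. This proves (20). Dividing by $\zeta k$ and taking square roots gives (19), because $66\cdot81<74^2$.

*Original problem.* Use case (O), for which $D\le\bar D$, and write $\Pi=\Pi^{k-1}$. We have

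$$\mathcal L(\mathbf u^k)=F(\mathbf x^k)+\langle\Pi,K\mathbf x^k-\epsilon\Pi\rangle+\tfrac\epsilon2\|\Pi\|^2,\qquad\mathcal L(\hat{\mathbf x},\Pi)=F^*-\tfrac\epsilon2\|\Pi\|^2.$$

Lemma 1(3), the bound $\|\Pi\|\le2\sqrt\alpha D$, and (16) imply

$$F(\mathbf x^k)-F^*+\epsilon\|\Pi\|^2\le5D\sqrt e.$$

Also by (16),

$$2R_\Pi\|K\mathbf x^k\|\le\epsilon\|\Pi\|^2+\epsilon R_\Pi^2+2R_\Pi\sqrt{e/\alpha}.$$

Adding these inequalities gives

$$F(\mathbf x^k)-F^*+2R_\Pi\|K\mathbf x^k\|\le7\bar D\sqrt e+\bar D^2/k.$$

Since $F(\mathbf x^k)-F^*\ge-\langle\hat\Pi,K\mathbf x^k\rangle\ge-R_\Pi\|K\mathbf x^k\|$, the left side dominates the maximum in (6). Now (19) gives the bound on $E_k$.

*Penalized problem.* Use case (P). Here $\mathcal L(\bar{\mathbf x},\Pi)\le\mathcal L(\bar{\mathbf u})=\Phi^*$ for all $\Pi$. The residual $K\mathbf x^k-\mathbf z^k=b_{k-1}/\alpha$ has norm at most $\sqrt{e/\alpha}$. Consequently,

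$$\Phi^*-\Phi(\mathbf x^k,\mathbf z^k)\le\|\Pi^*\|\,\|K\mathbf x^k-\mathbf z^k\|\le D\sqrt e,$$

where the first inequality is the optimality of the multiplier $\Pi^*$. In the other direction, (18) and Lemma 1 give

$$\Phi(\mathbf x^k,\mathbf z^k)=\mathcal L(\mathbf x^k,\Pi^k)-\langle\Pi^k,K\mathbf x^k-\mathbf z^k\rangle\le\mathcal L(\mathbf u^k)+e+2D\sqrt e\le\Phi^*+7D\sqrt e.$$

Finally, $(1+s)^2\le\frac94(4+\frac{s^2}2)$, so

$$D^2=\|\mathbf x^*\|_H^2+\frac{(1+s)^2}\alpha\|\Pi^*\|^2\le\frac94C_1.$$

Together with (19), this proves the bound on $\Lambda_k$. □

### D. Proof of Proposition 1

Translating all local functions by a common vector translates the iterates $\mathbf x^j$ and leaves $\Pi^j$ unchanged. Here and in Appendix E, we may therefore put the solution of (2) at the origin and start from any consensual $\mathbf x^0$ with $\|\mathbf x^0\|\le R_x$. The term $\|\mathbf x^*\|_H$ in $C_1$ then becomes $\|\mathbf x^*-\mathbf x^0\|_H$. Coordinates that an instance does not use remain zero.

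*Part 1.* Start every agent at $r=R_x/\sqrt n$. Let $f_i(x)=rx/(2ck)$, and let $g_i$ be the indicator of $[0,\infty)$. The pair $(0,0)$ solves both (2) and (3). The iterates remain consensual, $\Pi^j=0$, and every agent is at $r/2$ after $k$ steps. The objective error is $R_x^2/(4ck)$, and $C_1=R_x^2/(2c)$. This gives the first and third bounds, and also the second one when $cL\le2$.

If $cL>2$, take $f_i(x)=Lx^2/2$ and $g_i=0$ instead. The error is $\frac12LR_x^2(1-cL)^{2k}\ge\frac12LR_x^2$.

*Part 2.* Let $v$ be a unit eigenvector of $K$ with eigenvalue $\sqrt\lambda$, and put $h=\frac14R_\Pi\max\{\epsilon,1/(\alpha k)\}$. Take $f_i(x)=-\sqrt\lambda R_\Pi v_ix$. Let $g_i$ be the indicator of the segment between $0$ and $hv_i/\sqrt\lambda$. Then $(0,R_\Pi v)$ is a primal-dual solution and $F^*=0$.

Start from $\mathbf x^0=0$. By induction, $\mathbf x^j=q_jv/\sqrt\lambda$ and $\Pi^j=\pi_jv$, where

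$$q_{j+1}=\operatorname{proj}_{[0,h]}\big(q_j+c\lambda(R_\Pi-2\pi_j+\pi_{j-1})\big),\qquad\pi_{j+1}=\frac{\pi_j+\alpha q_{j+1}}{1+s}.$$

Since $0\le q_j\le h$, we have $0\le\pi_j\le h\min\{\alpha k,1/\epsilon\}=R_\Pi/4$ for $j\le k$, with $1/0=\infty$. Hence $q_{j+1}\ge\min\{h,\ q_j+c\lambda R_\Pi/2\}$ for $j<k$. The objective error equals $R_\Pi q_k$, so

$$E_k\ge\min\{R_\Pi h,\ kc\lambda R_\Pi^2/2\}.$$

If $E_k\ge kc\lambda R_\Pi^2/2$, multiplying by the first bound of part 1 gives $E_k^2\ge S^2/8$. This is impossible when $E_k<S/3$, and part 2 follows.

*Part 3.* Use the instance of part 2 with $g_i=0$. Its iterates obey

$$q_{j+1}=q_j+c\sigma^2\big[R_\Pi-(1-s)\pi_j-\alpha q_j\big],\qquad\pi_{j+1}=\frac{\pi_j+\alpha q_{j+1}}{1+s},\tag{21}$$

with $\sigma^2=\lambda$. For any $\sigma>0$, this recursion has the fixed point $(\epsilon R_\Pi,R_\Pi)$. Put $w=c\alpha\sigma^2$. The linear part $G$ of (21) has trace $(2+s-2w)/(1+s)$ and determinant $(1-w)/(1+s)$. Its eigenvalues are therefore the roots of

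$$(1+s)\mu^2-(2+s-2w)\mu+(1-w)=0.\tag{22}$$

In the present instance, $w=\omega$. By the Cayley–Hamilton theorem, $y_j=(-1)^{j-1}(q_j-\epsilon R_\Pi)$ satisfies

$$(1+s)y_{j+1}=(2\omega-2-s)y_j+(\omega-1)y_{j-1},$$

with $y_0=\epsilon R_\Pi$ and $y_1=(c\lambda-\epsilon)R_\Pi$. The hypothesis gives $c\lambda\ge4\epsilon$, $\omega\ge1$, and $2\omega-2-s\ge1+s$. Thus $y_k\ge y_1$, and

$$|q_k|\ge(c\lambda-2\epsilon)R_\Pi\ge c\lambda R_\Pi/2.$$

Hence $E_k\ge c\lambda R_\Pi^2/2$. Multiplying by the first bound of part 1 gives $E_k^2\ge S^2/(8k)$. □

### E. Proof of Proposition 2

*The subspace.* Let $\ell_1=(\cos\theta,\sin\theta)$ and $\ell_i=(1,0)$ for $i\ge2$. Define an isometry $U:\mathbb R^n\to\mathbb R^{n\times2}$ by letting $Ut$ have rows $t_i\ell_i$, and denote its range by $V$.

The matrix $A(\theta)=U^*K^2U$ is continuous in $\theta$, and $A(0)=I-W$. For $0<\theta\le\pi/2$, it is positive definite, because $V$ contains no nonzero consensual matrix. Let $\sigma(\theta)^2$ be its smallest eigenvalue. Near $\theta=0$, this eigenvalue is simple and has a continuous unit eigenvector $\varphi(\theta)$ with $\varphi(0)=\mathbf 1/\sqrt n$.

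Let $\mathbf e$ be the consensual matrix whose rows are $(1,0)/\sqrt n$, and put $\chi=U\varphi$. As $\theta\to0$, we have $\langle\chi,\mathbf e\rangle\to1$ and $\sigma(\theta)\to0$. By continuity, there is $\sigma_0>0$, depending only on $W$, such that every $\sigma\in(0,\sigma_0]$ equals $\sigma(\theta)$ for some $\theta>0$ with $\langle\chi,\mathbf e\rangle\ge1/2$.

For such a $\theta$, put $\psi=K\chi/\sigma$. Both $\chi$ and $\psi$ have norm one, and

$$\langle\psi,K\mathbf x\rangle=\sigma\langle\chi,\mathbf x\rangle\qquad\text{for all }\mathbf x\in V.\tag{23}$$

*The instance.* Let $g_i$ be the indicator of the line $\mathbb R\ell_i$, so that $g$ is the indicator of $V$. Let $f(\mathbf x)=-R_\Pi\langle K\psi,\mathbf x\rangle$, which is a sum of local linear functions. Then $(0,R_\Pi\psi)$ is a primal-dual solution of (2), and $F^*=0$. For $\epsilon>0$, the pair $\mathbf x^*=(\epsilon R_\Pi/\sigma)\chi$, $\Pi^*=R_\Pi\psi$ satisfies the optimality conditions of (3).

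Consider the two runs that start from $\mathbf x^0=\pm R_x\mathbf e$. Put $q_j=\langle\psi,K\mathbf x^j\rangle$ and $\pi_j=\langle\psi,\Pi^j\rangle$. The proximal step is the orthogonal projection onto $V$, which preserves inner products with $\chi$. By (4) and (23), the recursion (21) holds for $j\ge1$, with

$$q_1=\pm\sigma R_x\langle\chi,\mathbf e\rangle+c\sigma^2R_\Pi,\qquad\pi_1=\frac{\alpha q_1}{1+s}.$$

Let $(\tilde q_j,\tilde\pi_j)$ be half the difference of the two runs. Then $(\tilde q_k,\tilde\pi_k)^T=G^{k-1}(\tilde q_1,\tilde\pi_1)^T$, where

$$\tilde q_1\ge\sigma R_x/2,\qquad\tilde q_1-\epsilon\tilde\pi_1=\tilde q_1/(1+s).\tag{24}$$

*Choice of the angle.* Set $\sigma_1=\sqrt{\lambda/(8k)}$ and $w_1=c\alpha\sigma_1^2=\omega/(8k)$. Choose $k_0$ so that $\sigma_1\le\sigma_0$ for all $k\ge k_0$. Condition (12) implies

$$k\ge64,\qquad w_1\le1/k,\qquad\sqrt{w_1}\ge\max\{8/k,\ 4s\},\qquad s\le1/32.$$

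Let $\sigma$ range over $[\sigma_1/4,\sigma_1]$, so that $w$ ranges over $[w_1/16,w_1]$. The discriminant of (22) is $s^2-4w(1-w)$, which is negative throughout this range. The roots are thus $\varrho e^{\pm\mathrm i\vartheta}$, where $0<\vartheta<\pi/2$ and

$$\varrho^2=\frac{1-w}{1+s},\qquad\sin^2\vartheta=\frac1{1+s}\Big(w-\frac{s^2}{4(1-w)}\Big).$$

At $w=w_1/16$, we have $\sin\vartheta\le\sqrt{w_1}/4$. At $w=w_1$, we have $\sin^2\vartheta\ge\frac{31}{33}w_1$, so $\sin\vartheta\ge3\sqrt{w_1}/4$. The continuous function $\vartheta$ therefore covers an interval of length at least

$$\sqrt{w_1}/2\ge4/k\ge\pi/(k-1).$$

Choose $\sigma$ so that $(k-1)\vartheta$ is a multiple of $\pi$. Since $G$ has distinct eigenvalues, $G^{k-1}=\pm\varrho^{k-1}I$. Moreover,

$$\varrho^{k-1}\ge(1-1/k)^{k/2}(1+s)^{-k/2}\ge\tfrac12e^{-sk/2}.$$

By (24), both $|\tilde q_k|$ and $|\tilde q_k-\epsilon\tilde\pi_k|$ are at least

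$$\frac{\sigma_1R_x\,e^{-sk/2}}{16(1+s)}\ge\frac{\sqrt\lambda\,R_x\,e^{-sk/2}}{50\sqrt k}.\tag{25}$$

*The errors.* In one of the two runs, $|q_k|\ge|\tilde q_k|$. Since $F(\mathbf x^k)-F^*=-R_\Pi q_k$, the bound on $E_k$ follows.

Likewise, in one of the two runs, $\|K\mathbf x^k-\mathbf z^k\|\ge|q_k-\epsilon\pi_k|$ is at least (25). Take $R_x=\sqrt c$ and $R_\Pi=\sqrt\alpha$. From $\sigma\ge\sigma_1/4$ and $4s\le\sqrt{w_1}$, we get $\epsilon/\sigma\le\sqrt{c/\alpha}$. Hence $\|\mathbf x^*-\mathbf x^0\|\le2\sqrt c$, and $C_1\le2+4+s^2/2\le7$. Substitution into (7) gives the bound on $\Lambda_k$. □

### F. Proof of Theorem 2

The function $\log(1+\tau)$ is increasing in $s$ and equals $s(1+O(s))$ as $s\to0$. Thus, uniformly over $s\ge\gamma\log k/k$,

$$(1+\tau)^{-(1-\eta)k/2}\le k^{-(1-\eta)\gamma(1-o(1))/2}.\tag{26}$$

If $\gamma>1$, choose $\eta$ with $(1-\eta)\gamma>1$. Then $\rho_k\le2/k$ for all large $k$. Part 1 follows from Theorem 1 and Proposition 1(1).

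If $0<\gamma\le1$, then (26) and Theorem 1, with $\eta$ arbitrarily small, give $\Lambda_k\le k^{-(1+\gamma)/2+o(1)}$. For the lower bound, $\omega\in(0,1]$ is fixed and $s^2k\to0$, so (12) holds for large $k$. Proposition 2 gives $\Lambda_k\ge\sqrt\omega\,k^{-(1+\gamma)/2}/350$. □

### G. Proof of Theorem 3

*Upper bounds.* Let $k\ge20$ and $s=6\log k/k\le1$. Then

$$\log(1+\tau)\ge\frac s{1+2s}\ge\frac{2\log k}k,$$

so $\eta=1/2$ gives $\rho_k\le2/k$. For the parameters in (15),

$$\bar D^2=LR_x^2+S\sqrt{\log k}+\frac{(1+6\log k)S}{\sqrt{\log k}}\le LR_x^2+8S\sqrt{\log k}.$$

Theorem 1 now yields the upper bound in (13). For (14), take $\epsilon=0$, $\alpha=R_\Pi/(\sqrt\lambda R_x)$, and $c=1/(L+\alpha\lambda)$. Then $\bar D^2=LR_x^2+2S$ and $\rho_k\le2/\sqrt k$.

*Constraints on good parameters.* Let $k\ge2$, and suppose that $E_k\le\delta$ for some $\delta<S/\sqrt{8k}$. Proposition 1 then gives

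$$\frac1c\le\frac{4k\delta}{R_x^2},\qquad\frac1\alpha\le\frac{4k\delta}{R_\Pi^2},\qquad\epsilon\le\frac{4\delta}{R_\Pi^2},\qquad\omega<4(1+s).$$

Consequently,

$$\frac1\omega\le\frac{16k^2\delta^2}{S^2},\qquad\frac s\omega=\frac\epsilon{c\lambda}\le\frac{16k\delta^2}{S^2}.\tag{27}$$

*Lower bound in (13).* Suppose that $E_k\le\delta=S\sqrt{\log k}/(16k)$. By (27), $\omega\ge16/\log k$ and $s/\omega\le\log k/(16k)\le1/8$. Hence $\omega<4+\omega/2$, so $\omega<8$ and $s\le\log k/(2k)$.

For $k$ above an absolute constant, these bounds imply (12). If also $k\ge k_0$, Proposition 2 gives

$$E_k\ge Sk^{-3/4}/50.$$

This exceeds $\delta$ once $k$ is above another absolute constant, which is a contradiction. Thus $E_k>S\sqrt{\log k}/(16k)$ for all parameters. Combining this bound and $E_k\ge LR_x^2/(8k)$ with weights $2/3$ and $1/3$ proves (13).

*Lower bound in (14).* Let $\epsilon=0$, and suppose that $E_k\le\delta=S/(100\sqrt k)$. Then $\omega<4$, and (27) gives $\omega\ge625/k$. So (12) holds, and Proposition 2 gives $E_k\ge S/(50\sqrt k)>\delta$, a contradiction.

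*Fixed step sizes.* With $s=6\log k/k$, we have $\bar D^2=O(\log k)$ and $\rho_k\le2/k$, so $E_k=O(\log k/k)$. Conversely, if $s\ge\log k/(2k)$, then Proposition 1(2) gives

$$E_k\ge\min\Big\{\frac S3,\ \frac{R_\Pi^2\log k}{8\alpha k}\Big\}.$$

If $s<\log k/(2k)$ and $k$ is large, then (12) holds and $E_k\ge Sk^{-3/4}/50$. In either case, $E_k=\Omega(\log k/k)$. □
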